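# Finite-State Additive Noise Channels with Noisy Feedback: A Zero-Error Capacity Formula and a Decidability Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

With perfect feedback, the zero-error capacity of a $q$-ary finite-state additive noise channel is known to be zero or $\log q-h(Z)$, where $h(Z)$ is the topological entropy of the noise. We replace perfect feedback by a discrete memoryless return link, over which the receiver sends one symbol of its choice per forward symbol. The same formula holds for every link with no output common to all inputs. For a fixed link, with the forward channel and its alphabet as input, positivity of the capacity is decidable if and only if the packing and covering numbers of the link are equal. For an additive link, this means that its noise support tiles its alphabet. When the two numbers differ, the least worst-case error with which an algorithm can estimate the capacity is exactly $\frac14\log q$. We also show that two oppositely directed channels, each with zero-error capacity zero, can together carry almost $\frac12\log q$ bits per use without error.

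## 1. Introduction

Shannon [1] found the zero-error capacity $C_{0f}$ of a discrete memoryless channel with perfect feedback. Zhao and Permuter [2] treated finite-state channels whose state is known at both ends. Saberi, Farokhi and Nair [3] dispensed with state information for additive noise generated by a finite-state machine. Writing $C_0$ for the zero-error capacity without feedback, they proved [3, Thm. 2]

$$
C_{0f}\in\{0,\ \log q-h(Z)\},\qquad C_0\ge \log q-2h(Z). \tag{1}
$$

They also proposed a finite test for $C_{0f}=0$, and later connected this capacity with stabilization [4].

In this paper, we ask what remains of the formula and of the test when the return link is itself noisy. The link is memoryless and is used once per forward symbol, and the receiver may code over it. The formula survives unless some output of the link is common to all its inputs (Theorem 1). A test exists precisely for the links that are equivalent, symbol by symbol, to a noiseless one (Theorem 2). For every other link, positivity is undecidable, even for first-order Markov noise on alphabets of unbounded size. We also correct the test of [3] for perfect feedback, which fails on a ternary channel.

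Zero-error communication with noisy feedback was studied by Asadi and Devroye [5], for variable-length codes and memoryless channels. Our codes have fixed length. Perfect feedback is known to make a vanishing zero-error capacity positive for some Gelfand–Pinsker channels [6]. Superactivation, in which two channels of zero-error capacity zero are useful together, is known for quantum channels [7], [8]. Here it occurs for two classical channels pointing in opposite directions.

For capacity with vanishing error probability, computability has been studied for finite-state channels [9], [10] and Gaussian networks [11]. Our setting differs in that the noise is independent of the input and the capacity is one of two explicit numbers. To our knowledge, return links have not previously been classified by the decidability of the resulting coding problem.

Section 2 gives the model and results. Sections 3–5 contain the proofs, Section 6 gives examples, and Section 7 concludes.

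Logarithms are binary, and $x_{1:n}=(x_1,\dots,x_n)$. A superscript $m\in\{0,1\}$ refers to a message or a player.

## 2. Channel Model and Main Results

**Definition 1 (Forward channel [3]).** Let $q\ge2$. Consider a finite strongly connected directed graph with state set $\mathcal S$ and edge labels in $\mathbb Z_q$, in which the edges leaving a state have distinct labels. Let $\mathcal Z_n$ be the set of label sequences of walks of length $n$, from any initial state. The *finite-state additive noise channel* has output $y_{1:n}=x_{1:n}+z_{1:n}$, where $z_{1:n}\in\mathcal Z_n$ is arbitrary. The noise is *Markov* if the states are elements of $\mathbb Z_q$ and each edge is labelled by its end state.

The topological entropy is $h(Z)=\lim_n\frac1n\log|\mathcal Z_n|=\log\lambda$, where $\lambda$ is the Perron value of the graph.

**Definition 2 (Return link).** A *link* $R$ has finite input and output alphabets $\mathcal U$ and $\mathcal V$. Each input $u$ has a nonempty set $R(u)\subseteq\mathcal V$ of possible outputs. The *packing number* $\nu(R)$ is the largest number of pairwise disjoint sets $R(u)$. The *covering number* $\tau(R)$ is the least size of a subset of $\mathcal V$ that meets every $R(u)$. Thus $\nu(R)\le\tau(R)$.

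**Definition 3 (Codes).** At time $i$, the transmitter sends $x_i$, a function of the message and $v_{1:i-1}$. The receiver then sends $u_i$, a function of $y_{1:i}$, and the transmitter receives an arbitrary $v_i\in R(u_i)$. A *run* is an execution with a given message, noise word and sequence of link outputs. A *collision* is a pair of runs of equal length with different messages and the same forward outputs. A code of length $n$ with $M$ messages is *zero-error* if it has no collision of length $n$. The capacity $C_{0R}$ is the supremum of $\frac1n\log M$ over zero-error codes.

In particular, $C_{0R}>0$ if and only if there is a zero-error code with two messages. For the noiseless $q$-ary link, $C_{0R}=C_{0f}$.

We begin with that case. The *coupled graph* of [3] has vertex set $\mathcal S\times\mathcal S$. Each pair of edges of the noise graph gives an edge of the coupled graph, labelled by the difference of their labels.

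**Proposition 1.** $C_{0f}=0$ if and only if the coupled graph has a nonempty vertex set $\mathcal P$ such that, for every $d\in\mathbb Z_q$, every vertex of $\mathcal P$ has an edge labelled $d$ into $\mathcal P$.

*Proof.* If $\mathcal P$ exists, start two runs at a pair of states in $\mathcal P$. At each step the noise can cancel the difference of the two inputs and remain in $\mathcal P$. So there are collisions of every length.

Otherwise, all vertices can be deleted one at a time, each with a *witness* label that occurs on none of its edges to the vertices still present. Using perfect feedback, the transmitter can compute both candidate noise words. For each hypothesis about the initial pair of states, it therefore knows the current pair, or knows that the hypothesis is refuted. Use the inputs $x^0=0$ and $x^1=d$, where $d$ is the witness of the current pair. This either refutes the hypothesis or moves the pair to one deleted earlier. Treating the hypotheses in turn refutes all of them within $|\mathcal S|^4$ steps. ∎

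**Remark.** The condition in [3, Thm. 1] is that every word labels a walk in the coupled graph. That condition characterizes $C_0=0$, but it does not imply $C_{0f}=0$ (Example 1). With feedback, the walk must be chosen before its later labels are known. The statements in (1) are unaffected.

**Theorem 1.** If $\tau(R)=1$, then $C_{0R}=C_0$. If $\tau(R)\ge2$, then $C_{0R}$ is either zero or

$$
C_{0R}=\log q-h(Z).
$$

**Theorem 2.** Fix a link $R$.

(a) If $\nu(R)=\tau(R)$, there is an algorithm that decides, given a finite-state additive noise channel, whether $C_{0R}>0$.

(b) If $\nu(R)<\tau(R)$, there is no such algorithm. More precisely, from a Turing machine $\mathsf M$ and a rational $\varepsilon\in(0,\frac12)$, one can compute an alphabet size $q$ and a channel with aperiodic Markov noise such that $C_0=0$ and

$$
C_{0R}=\begin{cases}\log q-h(Z)\ \ge\ (\frac12-\varepsilon)\log q,&\text{if }\mathsf M\text{ halts on blank input},\\ 0,&\text{otherwise}.\end{cases}
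$$

**Corollary 1.** Let $\nu(R)<\tau(R)$. An algorithm that estimates $C_{0R}/\log q$ to within $\alpha$ for every finite-state additive noise channel exists if and only if $\alpha\ge\frac14$.

*Proof.* Since $\lambda$ is algebraic, we can decide whether $\lambda^2<q$. If so, then $C_{0R}\ge C_0>0$ by (1), and Theorem 1 gives the capacity. If not, then $0\le C_{0R}/\log q\le\frac12$, and we output $\frac14$.

For $\alpha<\frac14$, apply Theorem 2(b) with $\varepsilon<\frac12-2\alpha$. The possible estimates in its two cases lie in disjoint closed intervals, so an estimate would decide halting. ∎

## 3. Proof of the Capacity Formula

If $\tau(R)=1$, the link can return the same symbol whatever the receiver sends, so $C_{0R}=C_0$. Assume now that $\tau(R)\ge2$. We use a standard list-coding bound (cf. [12]).

**Lemma 1.** Consider a channel with $r$ output letters. Suppose that, for all large $n$, each output word of length $n$ can arise from at most a fraction $2^{-\delta n}$ of the input words. For $0<\rho<\delta$ there is a constant $L$ such that, for all large $n$, some code with $2^{\lfloor\rho n\rfloor}$ messages has at most $L$ messages consistent with each output word.

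*Proof.* Draw the codewords independently and uniformly. The probability that some output word is consistent with $L+1$ messages is at most $r^n2^{-(\delta-\rho)(L+1)n}$. This is less than $1$ when $(\delta-\rho)(L+1)>\log r$. ∎

The lemma applies to the forward channel with any $\delta<\log q-h(Z)$. It applies to the link with $\delta=-\log(1-1/|\mathcal U|)$, because each output is missing from some $R(u)$.

### 3.1 Converse

We follow the counting argument of [3]. Fix one output in each $R(u)$, and let the link always produce it. For a zero-error code, $y_{1:n}$ determines the message and the feedback, and hence the noise. Therefore $M|\mathcal Z_n|\le q^n$. Submultiplicativity gives $|\mathcal Z_n|\ge2^{nh(Z)}$, so $C_{0R}\le\log q-h(Z)$.

### 3.2 Achievability

Suppose that $C_{0R}>0$. Every subword of a noise word is a noise word. Hence a two-message code can be started at any time and repeated, which conveys $j$ bits without error in $O(j)$ uses.

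Fix $0<\rho<\log q-h(Z)$. The scheme resolves a short list by a query, as in [13], [14], except that the query is also list-decoded.

1. The transmitter sends $\lfloor\rho n\rfloor$ bits with the code of Lemma 1. The receiver obtains at most $L$ candidates.
2. The receiver chooses at most $L^2$ bit positions that distinguish the candidates. It sends this query over $R$ in $O(\log n)$ uses, again by Lemma 1. The transmitter obtains a bounded list of queries that contains the true one.
3. The transmitter sends every query on its list, together with the answer, by repeating the two-message code. This takes $O(\log n)$ uses.

The receiver finds its own query and decodes. The rate tends to $\rho$, which proves Theorem 1. ∎

## 4. Proof of Decidability

We use a zero-error version of Shannon's ordering of channels [15]. A link $R$ *simulates* $R'$ if there are maps $\beta:\mathcal U'\to\mathcal U$ and $\gamma:\mathcal V\to\mathcal V'$ with

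$$
\gamma\big(R(\beta(c))\big)\subseteq R'(c)\quad\text{for all }c\in\mathcal U'.
$$

Translating symbols then gives $C_{0R}\ge C_{0R'}$. Moreover, $\beta$ carries packings of $R'$ to packings of $R$, and $\gamma$ carries covers of $R$ to covers of $R'$. So two links that simulate each other, which we call *equivalent*, have the same values of $C_{0R}$, $\nu$ and $\tau$.

Let $\nu(R)=\tau(R)=k$. A packing lets $R$ simulate the noiseless $k$-ary link. That link simulates $R$ by naming an element of a fixed minimum cover that lies in $R(c)$. We may therefore assume that $R$ is noiseless with $k$ symbols.

For $\mathcal B\subseteq\mathcal S$, let $\mathcal Ba$ be the set of end states of the edges that start in $\mathcal B$ and have label $a$. Extend this notation to words, so that $z$ is a noise word exactly when $\mathcal Sz\ne\emptyset$. A *configuration* $\mathcal C$ is a set of pairs of nonempty subsets of $\mathcal S$. Put

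$$
\mathcal Cd=\{(\mathcal B^0a^0,\mathcal B^1a^1):\ (\mathcal B^0,\mathcal B^1)\in\mathcal C,\ a^1-a^0=d,\ \text{both sets nonempty}\}.
$$

Let $\mathscr K_0=\{\emptyset\}$. Let $\mathscr K_{j+1}$ consist of the configurations $\mathcal C$ such that, for some $d$, the set $\mathcal Cd$ is a union of $k$ members of $\mathscr K_j$, not necessarily distinct. These families increase within a finite set, so their union is computable. We claim that a two-message zero-error code of length $n$ exists if and only if $\{(\mathcal S,\mathcal S)\}\in\mathscr K_n$.

Given such a code and a feedback word $w$, let $\mathcal C_w$ be the set of pairs $(\mathcal Sz^0,\mathcal Sz^1)$ over all collisions with feedback $w$. For $|w|<n$, the word $w$ determines the next input difference $d=x^0-x^1$, and $\mathcal C_wd=\bigcup_u\mathcal C_{wu}$. For $|w|=n$ we have $\mathcal C_w=\emptyset$. Backward induction gives $\mathcal C_w\in\mathscr K_{n-|w|}$, and the empty word gives the required membership.

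Conversely, let both terminals keep a common configuration, initially $\{(\mathcal S,\mathcal S)\}$. With $j+1$ steps left it is some $\mathcal C\in\mathscr K_{j+1}$, and they use an agreed difference $d$ and decomposition of $\mathcal Cd$. The inputs are $x^0=d$ and $x^1=0$. The receiver computes the two candidate noise words. If both are admissible, it names a member of the decomposition containing $(\mathcal Sz^0,\mathcal Sz^1)$, and otherwise it names any member. That member becomes the new configuration. After $n$ steps the configuration is empty, so no collision remains. This proves Theorem 2(a). ∎

## 5. Proof of Undecidability

The two runs of a collision may receive different feedback, so they resemble two players who cannot communicate. We make the noise act as their referee. It also poses questions that the receiver must relay, which leaves the receiver no other use of the link. The main obstacle is that only the difference of the two inputs matters to additive noise, so one run might play for both players. Lemma 4 rules this out.

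First we remove redundancy from the link, as in the construction of the core of a graph [16].

**Lemma 2.** Every link is equivalent to a link $R$ with the following property. In every simulation $(\beta,\gamma)$ of $R$ by itself, both maps are bijections, and $\gamma(R(\beta(c)))=R(c)$ for all $c$.

*Proof.* Choose an equivalent link with $|\mathcal U|+|\mathcal V|$ least, and let $(\beta,\gamma)$ be a self-simulation. Deleting the inputs outside $\beta(\mathcal U)$ gives an equivalent link, and so does deleting the outputs outside $\gamma(\mathcal V)$. In each case, one simulation is $(\beta,\gamma)$ and the other is the pair of inclusions. Hence both maps are onto, and so bijective. It follows that $|R(\beta(c))|\le|R(c)|$. The two sides have the same sum over $c$, so equality holds throughout. ∎

Assume from now on that $R$ has this property and that $\nu(R)<\tau(R)$. Then $\tau(R)\ge2$. Some input $c^*$ has $|R(c^*)|\ge2$, since otherwise $\nu(R)=\tau(R)$. Fix $v^*\in R(c^*)$. The *bit* of an output $v$ is $1$ if $v=v^*$, and $0$ otherwise.

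### 5.1 A two-player game

In each round $k\ge1$, player $m\in\{0,1\}$ receives a bit and gives an answer from a finite set $\mathcal A$. A *strategy* makes the answer a function of that player's own bits so far. A *referee* is a deterministic finite automaton that reads both bits and both answers. It has two absorbing states, accept and reject, and starts in neither.

The next lemma is a version of the undecidability results of Peterson and Reif [17] and Pnueli and Rosner [18]. We prove the form that we need.

**Lemma 3.** From $\mathsf M$ one can compute a referee with the following properties.

(i) If $\mathsf M$ halts, there are strategies and an $N$ such that every play of $N$ rounds is accepted.

(ii) If, for some strategies and some $N$, no play of $N$ rounds is rejected and at least one is accepted, then $\mathsf M$ halts.

*Proof.* Normalize $\mathsf M$ so that it works on cells $1,2,\dots$, stays in cell $1$ during its first step, and returns there before halting. Let $T(k,j)$ describe cell $j$ at time $k\ge1$, including the machine state if the head is there, and put $T(k,0)=\#$. Then $T(k,j)$ is blank for $j\ge\max(k,2)$. For a computable local rule $\Phi$ and all $j\ge1$,

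$$
T(k+1,j)=\Phi(W(k,j)),\qquad W(k,j)=\big(T(k,j-1),T(k,j),T(k,j+1)\big).
$$

We may assume that $\mathsf M$ halts exactly when some $T(k,1)$ is a designated symbol $H$.

An answer is either a triple of cell symbols or the word *stop*. Let $j_m$ be the first round in which player $m$ receives the bit $1$. If neither player stops in round $k$, the referee rejects unless the following hold for each $m$ with $j_m\le k$.

1. If $j_m=1$, the left entry of the answer is $\#$.
2. If $j_m=k$, the middle entry is $T(k,k)$ and the right entry is blank.
3. If $j_m<k$, the middle entry is $\Phi$ of the player's previous answer.
4. If $j_m+1=j_{1-m}\le k$, the last two entries of the answer are the first two entries of the other player's answer.

If someone stops in round $k$, the referee accepts provided that both stop, $k\ge2$, and each player with $j_m=1$ had middle entry $H$ in round $k-1$. Otherwise it rejects. Since $T(k,k)$ is blank for $k\ge2$, finite memory suffices for all these checks.

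For (i), suppose that $T(N-1,1)=H$. Player $m$ answers $W(k,j_m)$ in rounds $j_m\le k<N$, gives arbitrary triples before round $j_m$, and in every case stops in round $N$.

For (ii), let $k\le N$ be the first round in which some player stops on some bit string. As no play is rejected, the other player stops in round $k$ on every string, and therefore so does the first. All plays are thus accepted in round $k$.

We claim that, for $j\le i<k$, each player answers $W(i,j)$ on the string $0^{j-1}10^{i-j}$. Use induction on $i$. Checks 2 and 3 give the middle entries, and then checks 1, 2 and 4 give the outer entries. Acceptance of a play with $j_0=1$ now gives $T(k-1,1)=H$. ∎

### 5.2 The channel

**Moves.** A *move* is an element of $\mathcal V\times\mathcal A$. Its components are its *report* and its *answer*. If there are $\ell$ moves, choose distinct primes $p_0,p_1>2^\ell$, and identify the moves with $1,2,4,\dots,2^{\ell-1}$ in each $\mathbb Z_{p_m}$. Then

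$$
\text{a nonzero element of }\mathbb Z_{p_m}\text{ is a difference of two moves in at most one way.} \tag{2}
$$

Let $G=\mathbb Z_{p_0}\times\mathbb Z_{p_1}$, and write $g=(g[0],g[1])$. A *table* is a function $\pi:G\to\mathcal U$.

**Controller.** We define a finite automaton with transition function $\Delta$. It reads triples $(\pi,g^0,g^1)$, where $\pi$ is a table and $g^0,g^1\in G$. From a triple it computes

$$
\mu^m=g^{1-m}[m]-g^m[m]\quad(m=0,1),\qquad c'=\pi\big(g^1[0],g^0[1]\big).
$$

We call $c'$ the *question*. The states are init, foul, done, and the pairs $(\omega,c)$, where $c\in\mathcal U$ and $\omega$ is a referee state other than reject. The states foul and done are absorbing. From init, the controller goes to $(\omega_0,c')$, where $\omega_0$ is the referee's initial state.

In state $(\omega,c)$, call $\mu^0,\mu^1$ *legal* if both are moves with reports in $R(c)$.

- If they are not legal, the next state is foul.
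- If they are legal and $\omega$ is accept, the next state is done.
- Otherwise the referee reads the bits of the two reports and the two answers, and reaches a state $\omega'$. The next state is foul if $\omega'$ is reject, and $(\omega',c')$ if not.

**Alphabet.** A *tag* is a tuple $t=(s,\pi,e^0,e^1)$, where $s$ is a controller state other than done, $\pi$ is a table, and $e^0,e^1\in G$. Take a large prime $p>p_0,p_1$ and put $q=pp_0p_1$, so that $\mathbb Z_q\cong\mathbb Z_p\times G$. We write a symbol as $x=(\bar x,\tilde x)$ and call the two parts its *head* and *body*.

Let $K=(p-3)/2$ and $\kappa=\lceil\sqrt K\rceil$. Every integer in $[0,K]$ is a difference of two elements of

$$
\mathcal F'=\{0,1,\dots,\kappa\}\cup\{K-j\kappa:\ 0\le j\le K/\kappa\}\subseteq[0,K].
$$

Hence the set $\mathcal F=\{2f:f\in\mathcal F'\}$, read modulo $p$, satisfies

$$
\mathcal F-\mathcal F=\mathbb Z_p\setminus\{1,-1\},\qquad|\mathcal F|=O(\sqrt p). \tag{3}
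$$

Its complement contains an interval of length $\Omega(\sqrt p)$. For large $p$, assign to the tags distinct positions $\iota(t)$ in this interval, spaced three apart and at distance at least three from its ends.

**Noise.** The noise symbols are the *fillers*, which are the elements of $\mathcal F\times G$, and the *side-$m$ symbols* $(\iota(t)+m,g)$, where $m\in\{0,1\}$, $t$ is a tag and $g\in G$. The allowed transitions are as follows.

- **(N1)** A filler may follow any symbol.
- **(N2)** A side-$m$ symbol with tag $(s',\pi',e^0,e^1)$ may follow a side-$m$ symbol with tag $(s,\pi,\cdot,\cdot)$ and body $g$ if and only if $e^m=g$ and $s'=\Delta(s;\pi,e^0,e^1)$.
- **(N3)** A side-$m$ symbol may follow a filler or a side-$(1-m)$ symbol if and only if its tag has state init.

Delete the symbols that cannot be reached from a filler. By (N1), the remaining Markov noise is strongly connected and aperiodic. It has $O(\sqrt p)$ symbols, with an implied constant that depends only on $\mathsf M$ and $R$. We can therefore find $p$ with

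$$
h(Z)\le(\tfrac12+\varepsilon)\log q. \tag{4}
$$

**Collisions.** At any time in a collision of messages $0$ and $1$, put

$$
d=\bar x^0-\bar x^1=\bar z^1-\bar z^0.
$$

If $d=1$, then each $z^m$ is a side-$m$ symbol, and the two symbols have the same tag. If $d=-1$, the same holds with the sides exchanged.

Suppose that $d=1$ at two consecutive times. Rule (N2), applied to both runs, forces the later tag to contain both earlier bodies. The state in the common tag therefore changes exactly as the controller does on reading $(\pi,\tilde z^0,\tilde z^1)$. Since $\tilde z^m=\tilde y-\tilde x^m$, the controller computes

$$
\mu^m=\tilde x^m[m]-\tilde x^{1-m}[m],\qquad c'=\pi(\tilde y-\theta),\qquad\text{where }\theta=\big(\tilde x^1[0],\tilde x^0[1]\big). \tag{5}
$$

The *offset* $\theta$ is the contribution of each run to the other's move.

### 5.3 Achievability

Suppose that $\mathsf M$ halts. Take the strategies and the number $N$ from Lemma 3(i). We construct a two-message code of length $N+4$.

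At time $1$, the input for message $m$ is $(m,0)$. Call time $k+2$ *round $k$*, for $0\le k\le N+2$. In each round the input has head $-m$, and $\tilde x^m[1-m]=0$. In round $0$, also $\tilde x^m[m]=0$.

In round $k\ge1$, the coordinate $\tilde x^m[m]$ is a move. Its report is the feedback symbol received in round $k-1$. Its answer is that of player $m$ on the bits of the reports so far, and is arbitrary for $k>N$.

Whenever the receiver sees an output with head $\iota(t)$, it sends $\pi(\tilde y)$, where $\pi$ is the table in $t$. At other times it sends a fixed symbol.

Suppose that there is a collision of length $N+4$. It has $d=-1$ at time $1$ and $d=1$ afterwards. By (N3), the tag in round $0$ has state init, and the later tags follow the controller. In every round $\bar y=\iota(t)$ and $\theta=0$. By (5), the receiver therefore sends the controller's question, and the moves in the next round are legal.

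The referee accepts by round $N$, so the controller is in state done after round $N+1$. No tag has this state, so round $N+2$ cannot occur. Thus $C_{0R}>0$, and Theorem 1 with (4) gives the value stated in Theorem 2(b).

### 5.4 Converse

Suppose that a two-message zero-error code of length $n$ exists. We show that its inputs depend on the feedback and that $\mathsf M$ halts.

**A starting point.** Every collision has some length $i<n$, and it determines the head differences $d_1,\dots,d_{i+1}$. Call it *regular* if both noise symbols are fillers at every time $j\le i$ with $d_j\notin\{1,-1\}$. Call a regular collision *fresh* unless $i\ge1$ and $d_i=d_{i+1}\in\{1,-1\}$. The empty collision is fresh. Fix a longest fresh collision, and let $i_0$ be its length.

If $d_{i_0+1}\notin\{1,-1\}$, then by (3) and (N1) two fillers extend it to a longer fresh collision. So $d_{i_0+1}=\pm1$. After exchanging the messages if necessary, we may assume that $d_{i_0+1}=1$. This has two consequences.

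- If $i_0\ge1$, then $d_{i_0}\ne1$, so $z^m_{i_0}$ is a filler or a side-$(1-m)$ symbol. In all cases, run $m$ can continue with any side-$m$ symbol whose tag has state init.
- No proper regular extension is fresh. Hence, in every regular extension, $d=1$ at all times after $i_0$, including the time just after the extension ends.

**Histories.** We extend the fixed collision by rounds numbered $0,1,\dots$. In each round we choose a table $\pi$ and use the noise

$$
z^m=\big(\iota(t)+m,\,-\tilde x^m\big),\qquad t=(s,\pi,e^0,e^1).
$$

Here $s$ is the state of the controller after it has read the earlier rounds, starting from init. The element $e^m$ is the body of $z^m$ in the previous round, or $0$ in round $0$. By (N2) and (N3), the round can be played whenever $s$ is not done. Both runs have the output

$$
y=(\bar x^0+\iota(t),\,0). \tag{6}
$$

The receiver sends some $u$, and we choose $v^0,v^1\in R(u)$ for the two runs. A *history* is a collision built in this way.

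No history brings the controller to foul. Otherwise we could keep playing rounds and obtain a collision of length $n$.

A history of $k$ rounds consists of rounds $0,\dots,k-1$, and it determines $\mu^0,\mu^1$ in round $k$ by (5). Call it *open* if round $k$ can be played and leads to a state $(\omega,c)$ in which $\omega$ is not accept. This does not depend on our choices in round $k$. The history with no rounds is open.

From an open history, rounds $k$, $k+1$ and $k+2$ can all be played. Since foul never occurs,

$$
\mu^0,\mu^1\text{ are legal in rounds }k+1\text{ and }k+2\text{ of every continuation.} \tag{7}
$$

**Lemma 4.** Fix an open history of $k$ rounds. Let $\beta(c)$ be the receiver's symbol in round $k$ when the table is constantly $c$. Then $\beta$ is a bijection. For each $c$, as the feedback $(v^0,v^1)$ of round $k$ ranges over $R(\beta(c))^2$, the following hold in round $k+1$.

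(i) The offset $\theta$ is constant.

(ii) The move $\mu^m$ depends only on $v^m$, and its report defines a bijection from $R(\beta(c))$ onto $R(c)$.

*Proof.* Let $\gamma_m(v)$ be the report of $\mu^m$ in round $k+1$ when both runs receive $v$ in round $k$. Define it arbitrarily if $v$ lies in no $R(\beta(c))$. The inputs depend only on the message and the feedback, so by (5) the map $\gamma_m$ does not depend on $c$. By (7), the pair $(\beta,\gamma_m)$ is a simulation of $R$ by itself. Lemma 2 shows that $\beta$ is a bijection and that $\gamma_m$ maps $R(\beta(c))$ bijectively onto $R(c)$.

For (i), fix $c$. Suppose that two feedback pairs give histories $\mathcal H,\mathcal H'$ of $k+1$ rounds whose offsets in round $k+1$ are $\theta\ne\theta'$. In that round, $\bar x^0-\bar x^1=1$ for all pairs $(v^0,v^1)$, while $\bar x^m$ depends only on $v^m$. So $\bar x^0$ is the same for all pairs. The tag entries $s,e^0,e^1$ are also the same. By (6), if we use one table after both $\mathcal H$ and $\mathcal H'$, the receiver sees the same output sequence in both cases.

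For $a,b\in\mathcal U$, choose a table for round $k+1$ with $\pi(-\theta)=a$ and $\pi(-\theta')=b$. Let $\beta'(a,b)$ be the receiver's response. By (5), the question is $a$ after $\mathcal H$ and $b$ after $\mathcal H'$.

Let $\gamma(v)$ and $\gamma'(v)$ be the reports of $\mu^0$ in round $k+2$, after $\mathcal H$ and $\mathcal H'$ respectively, when both runs receive $v$ in round $k+1$. As before, these maps do not depend on the table, and we define them arbitrarily on outputs that never occur. By (7),

$$
\gamma\big(R(\beta'(a,b))\big)\subseteq R(a),\qquad\gamma'\big(R(\beta'(a,b))\big)\subseteq R(b).
$$

Fix $b$. The first inclusion and Lemma 2 show that $\beta'(\cdot,b)$ is onto, so $\beta'(a,b)=c^*$ for some $a$. The second inclusion then gives $\gamma'(v^*)\in R(b)$. This holds for every $b$, which contradicts $\tau(R)\ge2$. Hence (i) holds.

By (i), the move $\mu^m=\tilde x^m[m]-\theta[m]$ depends only on $v^m$. Its report is therefore $\gamma_m(v^m)$, which proves (ii). ∎

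Apply the lemma to the history with no rounds and to $c=c^*$. It shows that the inputs depend on the feedback. No two-message code without feedback exists, so $C_0=0$, whether or not $\mathsf M$ halts.

**Extracting strategies.** We construct link inputs $u_0,u_1,\dots$ inductively. Put $\mathcal W_k=R(u_0)\times\dots\times R(u_{k-1})$. For every $(w^0,w^1)\in\mathcal W_k^2$, we construct a history $\mathcal H(w^0,w^1)$ of $k$ rounds in which run $m$ receives $w^m$. These histories form *level $k$*, and each extends the histories indexed by the prefixes of its two words. For $k\ge1$ they will satisfy:

- **(A)** The move $\mu^m$ in round $k$ depends only on $w^m$.
- **(B)** As the last letter of $w^m$ varies, the report of that move ranges over $R(c^*)$.

Level $0$ consists of the history with no rounds. Suppose that every history at level $k$ is open. Choose one of them, and let $u_k$ be its value of $\beta(c^*)$. By Lemma 4, $|R(u_k)|=|R(c^*)|\ge2$. The same lemma gives, for every history at level $k$, a constant table with value $c(w^0,w^1)$ that makes the receiver send $u_k$. Use that table, followed by every pair in $R(u_k)^2$. This defines level $k+1$.

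To prove (A), fix $m$. By (5), in round $k+1$,

$$
\mu^m=\phi(w^m)-\psi(w^{1-m})
$$

for two functions $\phi,\psi$ on $\mathcal W_{k+1}$. By (7), all these values are moves. Lemma 4 provides $w,w'$ with $\phi(w)\ne\phi(w')$. For every $w''$, the moves $\phi(w)-\psi(w'')$ and $\phi(w')-\psi(w'')$ have the same nonzero difference. By (2), $\psi$ is constant, which proves (A).

To prove (B), fix prefixes $(w^0,w^1)\in\mathcal W_k^2$. By Lemma 4, the reports of $\mu^m$ range over $R(c(w^0,w^1))$. By (A), this set depends only on $w^m$. As this holds for both values of $m$, the set is the same for all prefixes. For the chosen history it is $R(c^*)$, which proves (B).

Histories have fewer than $n$ rounds. So there is a first level $N\ge1$ containing a history $\mathcal H(\hat w^0,\hat w^1)$ that is not open. All histories at level $N-1$ are open, so round $N$ can be played from every history at level $N$. Since foul never occurs, the referee accepts in round $N$ after $\mathcal H(\hat w^0,\hat w^1)$.

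Both bits occur among the elements of $R(c^*)$. By (A) and (B), for each $m$ we can assign to every bit string of length $k\le N$ a word in $\mathcal W_k$ whose reports in rounds $1,\dots,k$ have those bits. We can do so consistently with prefixes, and so that $\hat w^m$ is one of the assigned words. The answers in the corresponding moves define a strategy for player $m$.

Each play of $N$ rounds under these strategies is what the referee reads in a level-$N$ history followed by round $N$. No play is rejected, because foul never occurs. The play corresponding to $(\hat w^0,\hat w^1)$ is accepted. By Lemma 3(ii), $\mathsf M$ halts. This completes the proof of Theorem 2(b). ∎

## 6. Examples

**Example 1 (Perfect feedback).** Let $q=3$, and consider Markov noise with the transitions

$$
0\to0,1,2,\qquad1\to1,2,\qquad2\to0.
$$

Every state has exactly two predecessors, so $\lambda=2$. Any two 2-element subsets of $\mathbb Z_3$ have all of $\mathbb Z_3$ as their difference set. Building two noise words backwards, we see that every word labels a walk in the coupled graph. Hence $C_0=0$.

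Nevertheless, all vertices of the coupled graph can be deleted as in Proposition 1. The order is given below. A pair and its transpose are deleted consecutively, with opposite witnesses.

| Pair | Witness | Successors with that label |
|---|---|---|
| $(2,2)$ | $1$ | none |
| $(1,2)$ | $0$ | none |
| $(1,1)$ | $1$ | $(2,1)$ |
| $(0,1)$ | $0$ | $(1,1),(2,2)$ |
| $(0,2)$ | $1$ | $(1,0)$ |
| $(0,0)$ | $1$ | $(1,0),(2,1),(0,2)$ |

So $C_{0f}=\log\frac32>0$. This is a counterexample to the feedback part of [3, Thm. 1].

**Example 2 (Additive links).** Let $R(u)=u+\mathcal N$ for a nonempty set $\mathcal N\subseteq\mathbb Z_r$. Counting gives

$$
\nu(R)\le r/|\mathcal N|\le\tau(R).
$$

If $\nu(R)=\tau(R)$, then translates of $\mathcal N$ partition $\mathbb Z_r$. Conversely, if the translates by a set $\mathcal D$ form a partition, then $\mathcal D$ is a packing and $-\mathcal D$ is a cover. Positivity of $C_{0R}$ is therefore decidable exactly when $\mathcal N$ tiles $\mathbb Z_r$.

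For the noisy typewriter, $\mathcal N=\{0,1\}$, it is decidable for even $r$ and undecidable for odd $r\ge3$. This includes the pentagon channel, although that link has positive zero-error capacity.

**Example 3 (Superactivation).** Let the link be the typewriter with $r=3$. Any two of its inputs are confusable, so its zero-error capacity is zero. Let the forward channel be that of Theorem 2(b) for a halting machine. It also has $C_0=0$. Together the two channels achieve

$$
C_{0R}\ge(\tfrac12-\varepsilon)\log q.
$$

The constant $\frac12$ cannot be improved within this class, even with perfect feedback, because by (1) the condition $C_0=0$ forces $h(Z)\ge\frac12\log q$. Memory is necessary, since a memoryless forward channel with $C_0=0$ has $C_{0f}=0$ [1].

## 7. Conclusion

The two-valued capacity formula for finite-state additive noise channels holds over every memoryless return link with no output common to all inputs. Which value applies can be decided precisely when the link is equivalent to a noiseless one. For the remaining links, the best computable estimate has worst-case error $\frac14\log q$.

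Our reduction uses growing forward alphabets and one use of the link per forward symbol. The classification for a fixed forward alphabet, and for return links with memory, is left open.
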